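\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\Ko}{\mathcal{K}}
\newcommand{\To}{\mathcal{T}}
\newcommand{\Zo}{\mathcal{Z}}
\newcommand{\dir}{\mathsf{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Full-Boundary Control of Constant-Coefficient PDE Systems on Arbitrary Bounded Domains: A Classification by One Exponent}
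\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain extension reduces boundary stabilization on an irregular domain to a design on a ball. We determine which equations have such a design, and at what cost. We treat every constant-coefficient system $u_t=P(D)u$, of any size, order and dimension, whose Cauchy problem is well posed in $L^2$. The domain is any bounded open set, and its whole boundary is actuated. The answer is governed by a rational number $\nu\ge0$ computed from the dispersion relation alone. Every decay rate can be assigned if and only if $\nu>0$, and the logarithm of the least overshoot at a large rate $c$ is then of order $c^{1/\nu}$. The system is null controllable in some time if and only if $\nu\ge1$. It is null controllable in every time if and only if $\nu>1$, and the logarithm of the least peak of the state for a small time $T$ is then of order $T^{-1/(\nu-1)}$. For $\nu=0$ we find the supremum of the decay rates, which does not depend on the domain. The decay estimates are attained by static boundary feedback, uniformly over all subdomains of a given ball. An output-feedback version uses only boundary Cauchy data. A self-adjoint $2\times2$ system with $\nu=2/3$ can be stabilized at every rate but is not null controllable in any time.
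\end{abstract}

\section{Introduction}\label{sec:intro}

Boundary feedback for partial differential equations (PDEs) is usually designed one class of equations at a time. In one dimension, backstepping covers many classes~\cite{krstic}, and quantitative versions bound the overshoot paid for a prescribed decay rate~\cite{coron-nguyen,gagnon}. In higher dimensions the list is short. There are explicit designs for reaction-diffusion equations on balls~\cite{nball}, designs along characteristics for scalar or collinear transport~\cite{bel1,bel2}, and Lyapunov designs for symmetric hyperbolic systems that satisfy a matrix inequality~\cite{herty}.

Vazquez~\cite{source}, developing~\cite{precursor}, separated the geometry from the dynamics. He embeds a reaction-diffusion plant in a \emph{target domain} that carries a known design, and the plant inherits the decay rate and the overshoot by restriction. The constants do not depend on the shape of the plant. The target design is an input to that method, and finding one for other dynamics, such as hyperbolic systems, is left open there.

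Some equations have no such design. A species that does not diffuse, or a viscous compressible fluid at rest, has a decay rate that no boundary action can exceed. Others can be brought to rest only after a waiting time, and others arbitrarily fast. One would like to read off from the equation which case occurs and what performance is possible. One would also like to know whether a small or favorable domain can admit rates that the enclosing ball does not.

This paper answers these questions for all systems
\begin{equation}\label{eq:plant}
u_t=P(D)u,\qquad D=-i\nabla,\quad u(t,x)\in\C^N,
\end{equation}
with constant coefficients whose Cauchy problem is well posed in $L^2(\R^n)$, when the whole boundary is actuated. We assume no symmetry, ellipticity, diagonalizability or constant multiplicity, and no regularity of the domain.

\emph{The control order.} Let $\omega$ be a growth rate for the Cauchy problem. Take a point $s$ with $\re s=\omega$ and a ball of frequencies of radius $\rho$, and move the spectrum of $P$ as far from $s$ as the ball allows. Let $m(\rho)$ be the distance reached for the worst point and the worst ball. For a domain that contains a ball of radius $r$ and lies in a ball of radius $R$, we prove:
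\begin{itemize}
\item if $m(\rho)>0$, a static feedback attains the rate $m(\rho)/4-\omega$ with overshoot $Ce^{CR\rho}$;
\item no control attains a rate above $6m(\rho)-\omega$ with overshoot less than $\gamma e^{\gamma r\rho}$.
\end{itemize}
The constants $C,\gamma>0$ depend only on the dimension, the size and order of the system, and the prefactor in the well-posedness estimate. The function $m$ is either bounded or grows like a rational power $\rho^\nu$. We call $\nu$ the \emph{control order}, with $\nu=0$ in the bounded case. Table~\ref{tab:classes} shows the resulting classification, which is the same for every bounded domain.

\begin{table}[t]
\caption{Classification of $L^2$-well-posed constant-coefficient systems under full boundary actuation.}
\label{tab:classes}
\centering
\begin{tabular}{llll}
\toprule
Order & Decay rates & Null control & Example\\
\midrule
$\nu=0$ & bounded & never & non-diffusing species\\
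$0<\nu<1$ & all & never & system \eqref{eq:example}\\
$\nu=1$ & all & large time only & moving viscous gas\\
$\nu>1$ & all & any time & heat, Schr\"odinger\\
\bottomrule
\end{tabular}
\end{table}

\emph{Relation to earlier work.} Control by extension and restriction goes back to Russell~\cite{russell}, and Littman~\cite{littman} used it for classes of hyperbolic and parabolic equations with constant coefficients. Stationary inequalities for general constant-coefficient operators and systems are due to H\"ormander~\cite{hormander} and Fuglede~\cite{fuglede}. For systems of mixed type, the closest results are those of Beauchard, Koenig and Le Balc'h~\cite{bkl} and Koenig and Lissy~\cite{kl} on parabolic-transport systems on the circle. They obtain exact minimal times and allow fewer controls than equations, which we do not. Alphonse and Martin~\cite{am} study stabilization of scalar diffusions with symbol $-F(|\xi|)$ from thick sets, and Bombach and Tautenhahn~\cite{bt} treat vector-valued parabolic equations. Both combine high-frequency dissipation with a Logvinenko--Sereda inequality~\cite{kovrijkine}. We know of no earlier criterion, for rapid stabilization or for null controllability, that covers systems of arbitrary order and type.

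Our design shows that decaying plane waves with \emph{complex} frequencies form a frame on the ball. This treats dissipation, transport and dispersion together. The proof follows the pattern of~\cite{kovrijkine}, and the main work is to keep the spectral projections bounded at all frequencies. The step from the frame to a feedback is a Gramian argument in the spirit of Komornik~\cite{komornik}. For $\nu>1$, null controls follow by the iteration of~\cite{lr,coron-nguyen}. The case $\nu=1$ needs a separate construction, which uses entire multipliers as in~\cite{fr,glass}.

\emph{What is explicit and what is not.} The Gramian is built once, on the ball, from eigenvalues and projections of $N\times N$ matrices. The feedback is nonlocal and is not in closed form, and $C,\gamma$ are not computed. A general system on a general open set has no canonical space of boundary inputs, so overshoot and cost are measured on the state.

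\emph{Contributions.} The main results are the two-sided law for rate and overshoot (Theorem~\ref{thm:law}) and the characterization of null controllability (Theorem~\ref{thm:null}). Theorem~\ref{thm:threshold} gives the best rate when it is finite. Theorem~\ref{thm:output} gives output feedback for any well-posed type of actuation.

\emph{Organization.} Section~\ref{sec:target} builds the design on the ball. Section~\ref{sec:framework} poses the plant and restricts the design to it. Section~\ref{sec:rate} determines rates and overshoot, and Section~\ref{sec:null} treats null controllability. Section~\ref{sec:output} gives output feedback, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{A General Design on the Target Ball}\label{sec:target}

Throughout, $P(\zeta)$ is an $N\times N$ matrix of complex polynomials in $\zeta\in\C^n$ of degree at most $d$, with $n,N,d\ge1$, and $p(s,\zeta)=\det(s-P(\zeta))$. The letters $\xi,\eta$ denote real frequencies. We write $B_R\subset\R^n$ and $\B_R\subset\C^n$ for open balls centered at the origin. The following assumption, which is well-posedness in $L^2(\R^n)$, is in force in the whole paper.

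\begin{assumption}\label{ass:wp}
There are $M_0\ge1$ and $\omega\ge0$ such that $\|e^{tP(\xi)}\|\le M_0e^{\omega t}$ for all $\xi\in\R^n$ and $t\ge0$.
\end{assumption}

The positive constants $C$ (large) and $\gamma$ (small) may change from line to line and depend only on $n,N,d,M_0$. Letter subscripts indicate further dependence. We write $f\asymp g$ for $\gamma g\le f\le Cg$. We often use the equivalence of norms on polynomials of bounded degree. In particular, a bound on a real ball of radius $\rho$ extends to complex balls of comparable radius, and each derivative costs a factor $C/\rho$.

\subsection{The control order}

For $s\in\C$, $\sigma\in\R$ and $\rho>0$, set
\begin{align}
\delta(s,\xi,\rho)&=\max_{\eta\in\R^n,\ |\eta-\xi|\le\rho}\dist\bigl(s,\spec P(\eta)\bigr),\\
m_\sigma(\rho)&=\inf_{\xi\in\R^n,\ \tau\in\R}\delta(\sigma+i\tau,\xi,\rho),\qquad m=m_\omega .
\end{align}
The function $m_\sigma(\rho)$ is nondecreasing in $\rho$ and $1$-Lipschitz in $\sigma$. By the Tarski--Seidenberg theorem it is semialgebraic. Hence~\cite[Vol.~II, App.~A.2]{hormander} either $m$ is bounded, or
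\begin{equation}\label{eq:order}
m(\rho)=a\rho^\nu(1+o(1)),\qquad\rho\to\infty,
\end{equation}
with $a>0$ and $\nu>0$ rational.

\begin{definition}\label{def:order}
The \emph{control order} is the exponent $\nu$ in \eqref{eq:order}, with $\nu=0$ if $m$ is bounded. The \emph{flat abscissa} is
\[
\sigma_*=\sup\{\sigma\in\R:\ m_\sigma(1)=0\}\in[-\infty,\omega].
\]
\end{definition}

The numbers $\nu$, $a$ and $\sigma_*$ depend only on the polynomial $p$, and not on the choice of $\omega$.

\subsection{Two uniform estimates}

The first lemma controls non-normality. Related bounds appear in~\cite{ds}.

\begin{lemma}\label{lem:resolvent}
Let $X$ be an $N\times N$ matrix with $\|e^{tX}\|\le M_0$ for $t\ge0$. Let $\ell>0$ and $0<\eps\le1$. If $|\re s|\le\ell$ and $\dist(s,\spec X)\ge\eps\ell$, then $\|(s-X)^{-1}\|\le C\eps^{-N}/\ell$.
\end{lemma}

\begin{proof}
On the disk $|s'-s-3\ell|\le\ell$ we have $\re s'\ge\ell$, so $\|(s'-X)^{-1}\|\le M_0/\ell$. Comparing linear factors gives $|\det(s'-X)|\le(1+4/\eps)^N|\det(s-X)|$. Therefore $\|\adj(s'-X)\|\le C\eps^{-N}|\det(s-X)|/\ell$ on the disk. The adjugate is a polynomial in $s'$ of degree less than $N$, so the same bound holds at $s'=s$ with a larger $C$.
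\end{proof}

The second is a Bernstein inequality for algebraic functions, of the kind studied by Roytwarf and Yomdin~\cite{ry}.

\begin{lemma}\label{lem:algebraic}
Let $f$ be holomorphic on $\B_5$, with $\Phi(z,f(z))=0$ for a nonzero polynomial $\Phi$ of degree at most $k$. Then
\[
\sup_{\B_4}|f|\le C_k\max_{x\in\R^n,\ |x|\le1}|f(x)|.
\]
If $f$ has no zeros, then also $\sup_{\B_3}|f|\le C_k\inf_{\B_3}|f|$.
\end{lemma}

\begin{proof}
Suppose the first claim fails. Then there are such functions $f_j$, bounded by $1$ on the real unit ball, with $\sup_{\B_4}|f_j|\to\infty$. After normalizing and passing to a subsequence, their polynomials converge: $\Phi_j\to\Phi\ne0$. Let $Z$ be the zero set of the leading coefficient of $\Phi(z,w)$ as a polynomial in $w$.

Let $E\subset\B_5\setminus Z$ be compact and connected, and let it meet the real unit ball. For some $b>1$, $\Phi$ has no zeros on $E\times\{|w|=b\}$, and the same holds for $\Phi_j$ when $j$ is large. Thus $|f_j|\ne b$ on $E$, and so $|f_j|<b$ on $E$. Since $\B_5\setminus Z$ is connected and meets the real unit ball, $(f_j)$ is locally bounded there. Each point of $Z\cap\B_5$ is the center of a small complex disk whose boundary misses $Z$. The maximum principle on this disk and its translates shows that $(f_j)$ is locally bounded in $\B_5$, a contradiction.

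If $f$ has no zeros, $\log(\sup_{\B_4}|f|/|f|)$ is nonnegative and harmonic on $\B_4$. It is at most $\log C_k$ at some point of $\overline{\B}_1$. Harnack's inequality bounds it on $\B_3$.
\end{proof}

\subsection{Splitting the spectrum}

Let $J$ be the largest number of distinct eigenvalues of $P(\zeta)$, $\zeta\in\C^n$. List the eigenvalues $s_1,\dots,s_N$ with multiplicity and set
\[
\Delta(\zeta)=\sum_{|I|=J}\ \prod_{i<j,\ i,j\in I}(s_i-s_j)^2 .
\]
By symmetry, $\Delta$ is a polynomial in $\zeta$ of degree at most $N^2d$. It is nonzero exactly where there are $J$ distinct eigenvalues. Call $(\xi,\rho)$ \emph{regular} if $\Delta$ has no zero in $\xi+\B_{5\rho}$. For all $\xi'\in\R^n$ and $\rho>0$,
\begin{equation}\label{eq:near}
\text{there is a regular }(\xi,\rho)\text{ with }|\xi-\xi'|\le C\rho .
\end{equation}
Indeed, let $\xi$ maximize $|\Delta|$ on the real ball of radius $C_0\rho$ about $\xi'$, with $C_0\ge5$. Then $|\nabla\Delta|\le C|\Delta(\xi)|/(C_0\rho)$ on $\xi+\B_{5\rho}$, and it suffices to take $C_0$ large.

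For a regular pair, the distinct eigenvalues are holomorphic functions $s_1,\dots,s_J$ on $\xi+\B_{5\rho}$, with constant multiplicities. Their Riesz projections are residues of $\adj(s-P)/p$. The entries of these projections, and their products with entries of $P-i\tau$, therefore have the form $f=A(\zeta,s_1,\dots,s_J)/\Delta^N$, with $A$ a polynomial of degree at most $C$. So do $s_i-s_j$ and $s_i-i\tau$. Lemma~\ref{lem:algebraic} applies to every such $f$ after rescaling, with $k\le C$, because
\[
\prod_\pi\bigl(\Delta^Nf-A(\zeta,s_{\pi(1)},\dots,s_{\pi(J)})\bigr)=0 .
\]
Here $\pi$ runs over the permutations of all $N$ eigenvalues, so the coefficients are polynomials in $\zeta$.

Define the \emph{depth} of the branch $s_i$ by
\[
\ell_i=\max_{\zeta\in\C^n,\ |\zeta-\xi|\le2\rho}\bigl(\omega-\re s_i(\zeta)\bigr),
\]
and put $\tau_i=\im s_i(\xi)$ and $b_i=\omega-\re s_i(\xi)\in[0,\ell_i]$. The Borel--Carath\'eodory inequality on complex lines through $\xi$ gives $|s_i(\zeta)-s_i(\xi)|\le2(\ell_i-b_i)$ for $|\zeta-\xi|\le\rho$. For such $\zeta$ it follows that
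\begin{equation}\label{eq:bc}
|s_i(\zeta)-s_i(\xi)|\le2\ell_i,\qquad|s_i(\zeta)-\omega-i\tau_i|\le2\ell_i .
\end{equation}
In particular,
\begin{equation}\label{eq:depth}
\ell_i\ge m(\rho)/2 .
\end{equation}

\begin{definition}\label{def:admissible}
Let $0<\theta\le1/4$. A pair $(c,\rho)$ is \emph{$\theta$-admissible} if $0<c+\omega\le(1-2\theta)\ell_i$ for every branch of every regular pair $(\xi,\rho)$.
\end{definition}

\begin{lemma}[Stable splitting]\label{lem:split}
Let $(c,\rho)$ be $\theta$-admissible and $(\xi,\rho)$ regular. There are at most $N$ holomorphic projections $\Pi_k$ on $\xi+\B_{3\rho}$ that commute with $P$, sum to $I$, and satisfy $\|\Pi_k\|\le C_\theta$. For each $k$ there are $L_k>0$, $\tau'_k\in\R$ and a complex ball $E_k\subset\xi+\B_{5\rho/2}$ of radius $\gamma_\theta\rho$ on which
\begin{align}
\|(P+c-i\tau'_k)\Pi_k\|&\le C_\theta L_k,\label{eq:split1}\\
\|e^{t(P+c)}\Pi_k\|&\le C_\theta e^{-\theta L_kt},\qquad t\ge0.\label{eq:split2}
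\end{align}
\end{lemma}

\begin{proof}
Replacing $P$ by $P(\xi+\rho\,\cdot)-\omega$ and $c$ by $c+\omega$, we may assume $\xi=0$, $\rho=1$, $\omega=0$. Let $d_{ij}=|s_i(0)-s_j(0)|$. By \eqref{eq:bc} and Lemma~\ref{lem:algebraic}, there is $C_1\le C$ with
\begin{gather*}
|s_i-i\tau_i|\le C_1\ell_i\quad\text{on }\B_4,\\
d_{ij}/C_1\le|s_i-s_j|\le C_1d_{ij}\quad\text{on }\B_3 .
\end{gather*}
Put $\eps=\theta/(4NC_1)$, and join $i$ to $j$ when $d_{ij}\le\eps\max(\ell_i,\ell_j)$. For each connected component $I_k$ of this graph, let $\Pi_k$ be the sum of the Riesz projections of its branches. Choose $i\in I_k$ of largest depth, and set $L_k=\ell_i$ and $\tau'_k=\tau_i$. For $j\in I_k$,
\begin{equation}\label{eq:cluster}
|s_j-s_i|\le\theta L_k/4\quad\text{on }\B_3,
\end{equation}
so $\ell_j\ge L_k/2$. Consequently $|s_j-s_{j'}|\ge\eps L_k/(2C_1)$ on $\B_3$ for $j\in I_k$ and $j'\notin I_k$.

At a real point $x$ with $|x|\le1$, take the boundary of the union of the disks of radius $\eps L_k/(4C_1)$ about $s_j(x)$, $j\in I_k$. On this contour $|s-i\tau'_k|\le CL_k$, and Lemma~\ref{lem:resolvent} bounds the resolvent by $C_\theta/L_k$. Integration gives $\|\Pi_k(x)\|\le C_\theta$ and $\|(P(x)-i\tau'_k)\Pi_k(x)\|\le C_\theta L_k$. Lemma~\ref{lem:algebraic} extends both bounds to $\B_4$. Since $c\le L_k$, \eqref{eq:split1} follows.

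Center $E_k$ at a point of $\overline{\B}_2$ where $\re s_i=-L_k$. Cauchy's estimate gives $|\nabla s_i|\le CL_k$ on $\B_3$. By \eqref{eq:cluster}, if the radius is $\gamma\theta$, then $\re s_j\le-(1-\theta/2)L_k$ on $E_k$ for all $j\in I_k$. Thus, on the range of $\Pi_k$, the matrix $X=(P+c-i\tau'_k)/L_k$ has norm at most $C_\theta$ and spectrum in $\re s\le-3\theta/2$. Its Schur form gives $\|e^{tX}\|\le C_\theta(1+t)^Ne^{-3\theta t/2}$, which proves \eqref{eq:split2}.
\end{proof}

\subsection{The frame of stable modes and its Gramian}

Fix a $\theta$-admissible pair $(c,\rho)$. Tile $\R^n$ by cubes of side $\rho$. For the $j$th cube, use \eqref{eq:near} to choose a regular $(\xi_j,\rho)$ with $\xi_j$ within $C\rho$ of its center, and apply Lemma~\ref{lem:split}. Let $\Zo$ be the disjoint union of the resulting balls $E_{jk}$. Let $\mu$ be the measure on $\Zo$ that is uniform on each ball and gives it mass $\rho^n$. On $E_{jk}$ write $\Pi=\Pi_{jk}(\zeta)$ and $L=L_{jk}$.

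For $w\in L^2(B_R;\C^N)$, define an entire column vector and an entire row vector by
\[
\hat w(\zeta)=\int e^{-i\zeta\cdot x}w\,dx,\qquad F_w(\zeta)=\int e^{i\zeta\cdot x}w^*\,dx .
\]
Let $\To w=\Pi\hat w$, a function on $\Zo$, and define the Gramian $Q$ by
\begin{equation}\label{eq:gramian}
\langle Qw,w\rangle=\int_\Zo L\int_0^\infty\bigl|F_w(\zeta)e^{t(P(\zeta)+c)}\Pi\bigr|^2\,dt\,d\mu .
\end{equation}

\begin{proposition}[Target design]\label{prop:design}
There is $K$, with $1\le K\le C_\theta e^{C_\theta R\rho}$, such that
\begin{equation}\label{eq:frame}
K^{-1}\|w\|\le\|\To w\|_{L^2(\mu)}\le K\|w\|,\qquad K^{-2}\le Q\le K^2 .
\end{equation}
Moreover, for $w\in C_c^\infty(B_R;\C^N)$,
\begin{equation}\label{eq:lyapunov}
\re\langle Q(P(D)^*+c)w,w\rangle\le0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $x_j^2=\rho^{-n}\sum_k\int_{E_{jk}}|\Pi\hat w|^2d\mu$, so that $\|\To w\|^2=\sum_j\rho^nx_j^2$. Choose $C_2\ge2$, bounded by $C$, so that $\xi_j+\B_{C_2\rho}$ contains the $j$th cube. Let $y_j$ be the supremum of $|\hat w|$ on $\xi_j+\B_{2C_2\rho}$. These balls have bounded overlap. The mean value inequality and Plancherel's theorem on the planes $\R^n+i\eta$, $|\eta|\le C\rho$, give
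\begin{equation}\label{eq:pp}
\sum_j\rho^ny_j^2\le Ce^{CR\rho}\|w\|^2 .
\end{equation}
Since $x_j\le C_\theta y_j$, the upper bound for $\To$ follows.

The function $\Pi_{jk}\hat w$ is holomorphic and bounded by $C_\theta y_j$ on $\xi_j+\B_{3\rho}$. It is bounded by $C_\theta x_j$ on the ball concentric with $E_{jk}$ of half the radius. Hadamard's three-circle theorem, along a chain of at most $C_\theta$ balls, bounds it by $C_\theta x_j^\beta y_j^{1-\beta}$ on $\xi_j+\B_\rho$, with $\beta=\gamma_\theta$. Summing over $k$ gives the same bound for $\hat w$. One more application of the theorem, to the entire function $\hat w$, extends this bound to the $j$th cube with a smaller $\beta$. By H\"older's inequality,
\[
\|w\|^2\le C_\theta\Bigl(\sum_j\rho^nx_j^2\Bigr)^{\beta}\Bigl(\sum_j\rho^ny_j^2\Bigr)^{1-\beta}.
\]
Together with \eqref{eq:pp}, this gives the lower bound for $\To$. The same proof applies to $F_w\Pi$.

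By \eqref{eq:split2}, $L$ times the time integral in \eqref{eq:gramian} is at most $C_\theta|F_w\Pi|^2$. By \eqref{eq:split1}, the integrand is at least $|F_w\Pi|^2/4$ for $t\le\gamma_\theta/L$. This proves the bounds for $Q$.

Finally, integration by parts gives $F_{P(D)^*w}=F_wP$. Twice the left side of \eqref{eq:lyapunov} is therefore
\[
\int_\Zo L\int_0^\infty\frac{d}{dt}\bigl|F_we^{t(P+c)}\Pi\bigr|^2dt\,d\mu=-\int_\Zo L|F_w\Pi|^2d\mu .\qedhere
\]
\end{proof}

\section{The Boundary Control Framework}\label{sec:framework}

\subsection{The physical plant}

From now on, $\Om\subset B_R$ is an open set that contains a ball of radius $r>0$, and $H=L^2(\Om;\C^N)$. Since the whole boundary is actuated, we follow~\cite{russell,littman} and impose no boundary condition. The controls are the boundary values of the solution.

\begin{definition}\label{def:plant}
A \emph{trajectory} is a function $u\in C([0,\infty);H)$ that satisfies \eqref{eq:plant} in distributions on $(0,\infty)\times\Om$. A \emph{static boundary feedback} is a generator $G$ of a strongly continuous semigroup on $H$ such that $Gu=P(D)u$ in distributions for every $u$ in its domain.
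\end{definition}

Such a generator leaves the equation in $\Om$ unchanged. It acts only through its domain, which is a boundary condition, in general nonlocal. Its orbits are trajectories, and so are continuous concatenations of trajectories.

The \emph{least overshoot} $\Mo(c)\in[1,\infty]$ is the infimum of the $M$ such that every $u_0\in H$ starts a trajectory with
\begin{equation}\label{eq:decay}
\|u(t)\|\le Me^{-ct}\|u_0\|,\qquad t\ge0 .
\end{equation}
The plant is \emph{null controllable in time $T$} if every $u_0\in H$ starts a trajectory that vanishes for $t\ge T$. In that case the open mapping theorem gives such trajectories with $\sup_t\|u(t)\|\le M\|u_0\|$, and the \emph{cost} $\Ko(T)$ is the infimum of these $M$. Both definitions allow open-loop controls, so lower bounds for $\Mo$ and $\Ko$ apply to controllers of every kind.

\subsection{Feedback by restriction}

\begin{proposition}\label{prop:feedback}
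If $(c,\rho)$ is $\theta$-admissible, there is a static boundary feedback on $\Om$ with $\|e^{tG}\|\le K^2e^{-ct}$, where $K$ is the constant of Proposition~\ref{prop:design}.
\end{proposition}

\begin{proof}
Regard $H$ as a subspace of $L^2(B_R;\C^N)$, and let $Q_\Om$ be the compression of $Q$ to $H$. Then $K^{-2}\le Q_\Om\le K^2$. By \eqref{eq:lyapunov}, the operator $A_0=P(D)^*+c$ on $C_c^\infty(\Om;\C^N)$ is dissipative for the inner product $\langle Q_\Om\cdot,\cdot\rangle$. A densely defined dissipative operator on a Hilbert space has an extension $A_1$ that generates a contraction semigroup~\cite{phillips}. In the norm of $H$ this gives $\|e^{tA_1}\|\le K^2$. Let $G=A_1^*-c$, with the adjoint taken in $H$. It generates a semigroup with the stated bound. Since $A_1^*\subset A_0^*$, it acts as $P(D)$ in distributions.
\end{proof}

For $\Om=B_R$ this is a stable closed loop on the target ball, the input required by the method of~\cite{source}. For smaller $\Om$ we restrict the inequality \eqref{eq:lyapunov} instead of the solution, so no virtual PDE is needed.

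\section{Decay Rate and Overshoot}\label{sec:rate}

\subsection{An obstruction}

If part of the spectrum stays near one point over a large ball of frequencies, then the boundary has exponentially little influence on the corresponding waves.

\begin{proposition}\label{prop:lower}
Suppose that $\delta(s_0,\xi,\rho)\le\eps$ and $0<6\eps\le\beta:=\re s_0+c$. Then, for every integer $k\ge1$,
\begin{equation}\label{eq:lower}
\Mo(c)\ge\gamma\,\frac{\beta}{\eps}\,\Lambda_k^{-k},\qquad\Lambda_k=C\sum_{j=1}^{Nd}\Bigl(\frac{k}{r\rho}\Bigr)^j .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi_0$ maximize $\max_{|s-s_0|\le3\eps}|p(s,\eta)|$ over $|\eta-\xi|\le\rho$. Choose a circle $\Gamma$ about $s_0$, of radius between $2\eps$ and $3\eps$, at distance at least $\eps/(2N+2)$ from $\spec P(\xi_0)$. Comparing linear factors, the maximum above is at most $C|p(s,\xi_0)|$ for every $s\in\Gamma$. Hence, for $s\in\Gamma$, the polynomial
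\[
\pi_s(\zeta)=1-p(s,\xi_0+\zeta)/p(s,\xi_0)
\]
is bounded by $C$ on a real ball of radius $\rho$ containing $0$. Its coefficients of degree $j$ are thus at most $C\rho^{-j}$, and $\pi_s(0)=0$.

By hypothesis, $P(\xi_0)$ has an eigenvalue $s_1$ with $|s_1-s_0|\le\eps$. Let $b$ be a unit eigenvector. Translate so that $B_r\subset\Om$. Let $u$ satisfy \eqref{eq:decay} with $u_0=1_{B_r}e^{i\xi_0\cdot x}b$, and set
\[
W(s)=e^{-i\xi_0\cdot x}\int_0^\infty e^{-st}u(t)\,dt .
\]
This function is holomorphic for $\re s>-c$, and $\|W(s)\|\le CMr^{n/2}/\beta$ on and inside $\Gamma$. In $B_r$ it solves $(s-P(\xi_0+D))W=b$. Applying the adjugate gives $(1-\pi_s(D))W=b/(s-s_1)$. Since $\pi_s(D)$ annihilates constants,
\begin{equation}\label{eq:iterate}
W-\pi_s(D)^kW=\frac{b}{s-s_1}\quad\text{in }B_r,\qquad s\in\Gamma .
\end{equation}

Fix $\varphi\in C_c^\infty(B_1)$ with integral one, and write $\varphi_t=t^{-n}\varphi(\cdot/t)$. Let $\chi$ be the convolution of $\varphi_{r/2}$ with $k$ copies of $\varphi_{r/(2k)}$, a standard cutoff~\cite[Vol.~I, Sec.~1.4]{hormander}. It has integral one and support in $B_r$. Put one factor $\pi_s(-D)$ on each copy. Young's inequality gives $\|\pi_s(-D)^k\chi\|_{L^2}\le Cr^{-n/2}\Lambda_k^k$. Testing \eqref{eq:iterate} with $\chi$ yields
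\[
\Bigl|\int W(s)\chi\,dx-\frac{b}{s-s_1}\Bigr|\le\frac{CM}{\beta}\Lambda_k^k,\qquad s\in\Gamma .
\]
Integrate over $\Gamma$. The first term is holomorphic inside $\Gamma$ and contributes zero. The second contributes $2\pi ib$. Hence $1\le CM\eps\Lambda_k^k/\beta$.
\end{proof}

\subsection{The rate--overshoot law}

\begin{theorem}[Rate and overshoot]\label{thm:law}
Let Assumption~\ref{ass:wp} hold, and let $\Om\subset B_R$ be open and contain a ball of radius $r$. For every $\rho>0$:

(i) If $0<c+\omega\le m(\rho)/4$, there is a static boundary feedback with $\|e^{tG}\|\le Ce^{CR\rho}e^{-ct}$.

(ii) If $c+\omega>6m(\rho)$, then $\Mo(c)\ge\gamma e^{\gamma r\rho}$.

In particular, if $\nu>0$, then for all $c\ge C_P$,
\begin{equation}\label{eq:law}
\gamma\exp\bigl(\gamma_P\,r\,c^{1/\nu}\bigr)\le\Mo(c)\le C\exp\bigl(C_PR\,c^{1/\nu}\bigr),
\end{equation}
and a static boundary feedback satisfies the upper bound.
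\end{theorem}

\begin{proof}
In case (i), \eqref{eq:depth} shows that $(c,\rho)$ is $\frac14$-admissible, and Proposition~\ref{prop:feedback} applies.

In case (ii), put $\eps=(c+\omega)/6>m(\rho)$. Choose $\xi$ and $s_0$, with $\re s_0=\omega$, such that $\delta(s_0,\xi,\rho)\le\eps$. Let $k=\lfloor\gamma_1r\rho\rfloor$, with $\gamma_1$ so small that $\Lambda_k\le1/e$. If $k\ge1$, use \eqref{eq:lower}. If $k=0$, use $\Mo(c)\ge1$.

For \eqref{eq:law}, use \eqref{eq:order} and take $\rho=(c/(8a))^{1/\nu}$ in (ii) and $\rho=(8c/a)^{1/\nu}$ in (i).
\end{proof}

\begin{theorem}[Best rate]\label{thm:threshold}
Under the same hypotheses, every rate $c<-\sigma_*$ is attained by a static boundary feedback, with an overshoot bound that depends only on $P$, $c$ and $R$. If $c>-\sigma_*$, then $\Mo(c)=\infty$. Finally, $\sigma_*=-\infty$ if and only if $\nu>0$.
\end{theorem}

\begin{proof}
Let $c<c'<-\sigma_*$, and enlarge $\omega$ so that $c+\omega>0$. By continuity, $m_\sigma(1)\ge\eps_0>0$ for $\sigma\in[-c',\omega]$. Take $\rho>\max\{1,2(c'+\omega)/\eps_0\}$. Suppose that a branch of a regular pair $(\xi,\rho)$ has depth $\ell_i<c'+\omega$. Then $\re s_i(\xi)\in[-c',\omega]$. By \eqref{eq:bc} and the Schwarz lemma,
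\[
\delta(s_i(\xi),\xi,1)\le2\ell_i/\rho<\eps_0,
\]
a contradiction. So $(c,\rho)$ is $\theta$-admissible for some $\theta$, and Proposition~\ref{prop:feedback} applies.

If $c>-\sigma_*$, choose $\sigma>-c$ with $m_\sigma(1)=0$. Apply \eqref{eq:lower} with $\re s_0=\sigma$, $\rho=1$ and $k=1$, and let $\eps\to0$.

If $\nu>0$, then $\Mo(c)$ is finite for all $c$ by \eqref{eq:law}, so $\sigma_*=-\infty$. If $\nu=0$, let $\rho\to\infty$ in Theorem~\ref{thm:law}(ii). This gives $\Mo(c)=\infty$ for large $c$, so $\sigma_*>-\infty$.
\end{proof}

\emph{A converse to restriction.} Restriction passes a decay rate from a large domain to a small one. Theorem~\ref{thm:threshold} also goes the other way. If open-loop controls attain the rate $c$ on one nonempty bounded open set, then static feedback attains every smaller rate on every ball. Enlarging the domain can therefore increase the overshoot, but it never lowers the supremum of the rates.

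\section{Null Controllability}\label{sec:null}

For $\nu>1$ one can switch between feedbacks of increasing rate, with summable dwell times. For $\nu=1$ the dwell times are not summable, and the growth of $m$ cannot suffice by itself. Indeed, the non-polynomial symbol $-|\xi|$ has $m(\rho)=\rho$, yet the half-heat equation on the circle is not null controllable from outside an interval~\cite{koenig}.

Polynomial symbols behave better. Away from a bounded number of scales, $p$ is close to a homogeneous polynomial, and well-posedness forces that polynomial to be nearly hyperbolic. The next lemma uses this to produce solutions with compact support in time.

\subsection{Pulses of finite duration}

\begin{lemma}\label{lem:pulse}
Suppose that $\omega=0$ and $m(\rho)\ge\rho$ for all large $\rho$. There is $T_1=CR$ with the following property. For each $(\tau,\xi)\in\R\times\R^n$ there are a smooth function $\psi(t)$ and a smooth matrix $V(t,x)$, both zero for $|t|\ge T_1$, such that
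\begin{equation}\label{eq:pulse}
\bigl(\partial_t+i\tau-P(\xi+D)\bigr)V=\psi I\quad\text{on }\R\times B_{2R}.
\end{equation}
The functions $\psi$, $V$ and each $x$-derivative of $V$ are bounded independently of $(\tau,\xi)$. The transform $h(s)=\int e^{-st}\psi\,dt$ satisfies
\begin{equation}\label{eq:hlower}
|h(s)|\ge e^{-CR|s|}\quad\text{if }|\im s|\le\max(1,|\re s|).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $P$ by $P(\xi+\cdot)-i\tau$ changes neither $M_0$ nor $m$, so we take $\tau=0$ and $\xi=0$. Fix $\rho_1\ge\max(1,1/R)$, large in terms of the function $m$. Constants $C_*$ may depend also on $R$, $\rho_1$ and the order of an $x$-derivative. They are thus uniform in $(\tau,\xi)$.

\emph{Step 1: reduction to a line.} Let $\rho\ge\rho_1$ and $Y(\eta)=\max_{|s|\le\rho}|p(s,\eta)|$. Let $Y_*$ be the maximum of $Y$ on $|\eta|\le\rho$. Then $Y\ge Y_*/2$ on a ball of radius $\gamma\rho$ about a maximizer. Since $m(\gamma\rho)\ge\gamma\rho$, this ball contains a point $\eta$ with $\dist(0,\spec P(\eta))\ge\gamma\rho$. At that point $Y(\eta)\le C|p(0,\eta)|$. Hence $Y_*\le C\sum_l\rho^l\|p_l\|$, where the $p_l$ are the nonzero homogeneous parts of $p(0,\cdot)$ and the norm is the maximum on the real unit sphere.

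By compactness, the product of the $p_l/\|p_l\|$ has norm at least $\gamma$. So there is a real unit vector $\dir$ with $|p_l(\dir)|\ge\gamma\|p_l\|$ for all $l$. Put $q(s,z)=p(s,z\dir)$ and $S(\rho)=\max_{|z|\le\rho}|q(0,z)|$, with $z\in\C$. Cauchy's estimate gives $\rho^l|p_l(\dir)|\le S(\rho)$. For $\rho\ge\rho_1$ and $|s|,|z|\le\rho$, we obtain
\begin{align}
|q(s,z)|&\le CS(\rho),\label{eq:dom}\\
|q(s,z)-q(0,z)|&\le C|s|S(\rho)/\rho,\label{eq:schwarz}
\end{align}
the second by the Schwarz lemma. Let $w_j$ be the roots of $q(0,\cdot)$ and $q_0\ne0$ its leading coefficient. There are at most $Nd$ roots, and Jensen's formula gives
\begin{equation}\label{eq:jensen}
S(\rho)\asymp|q_0|\prod_j(\rho+|w_j|).
\end{equation}

\emph{Step 2: distant roots.} Define
\[
g(z)=\prod_{|w_j|\ge\rho_1}\bigl(1-z^2/w_j^2\bigr)^{\lceil R|w_j|\rceil}.
\]
Since $\lceil R|w_j|\rceil\le2R|w_j|$ and $\log(1+x^2)\le x$ for $x\ge0$, each factor has modulus at most $e^{2R|z|}$.

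For the rest of the proof, $s\in\C$ and $\rho=|s|+\rho_1$. Let $z$ be within distance $1$ of a root $z_0$ of $q(s,\cdot)$, and suppose $|z|\ge K_1\rho$, with $K_1$ large. Apply \eqref{eq:schwarz} and \eqref{eq:jensen} with radius $|z_0|$. This gives $\prod_j|z_0-w_j|/(|z_0|+|w_j|)\le C/K_1$. So some $w_j$ satisfies $|w_j|\ge|z|/2$ and $|1-z^2/w_j^2|\le CK_1^{-1/(Nd)}$. We can therefore fix $K_1\le C$ so that
\begin{equation}\label{eq:far}
|g(z)|\le e^{-3R|z|}\quad\text{for all such }z .
\end{equation}
The argument also shows that the roots of $q(s,\cdot)$ are locally bounded in $s$.

\emph{Step 3: the other roots.} Let $\Sigma$ consist of $\rho_1$ and the numbers $|w_j|\ge\rho_1$. Put
\[
\kappa(\rho)=\max_{\lambda\in\Sigma}\min(\rho/\lambda,\lambda/\rho),\qquad\alpha=1/(2Nd),
\]
and write $\kappa=\kappa(\rho)$. From $\log(1+K_1^2x^2)\le Cx\min(x,1/x)^{1/2}$ we get
\begin{equation}\label{eq:gnear}
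|g(z)|\le\exp(CR\rho\kappa^\alpha),\qquad|z|\le K_1\rho .
\end{equation}
We claim that every root $z_0$ of $q(s,\cdot)$ with $|z_0|\le2K_1\rho$ satisfies
\begin{equation}\label{eq:hyperbolic}
|\im z_0|\le C|\re s|+C\rho\kappa^\alpha .
\end{equation}
This is trivial unless $\kappa$ is smaller than a fixed $\gamma$, which we now assume. By the definition of $\kappa$, we have $\kappa\rho\ge\rho_1$, and each $w_j$ satisfies $|w_j|\le\kappa\rho$ or $|w_j|\ge\rho/\kappa$. Let $k$ roots be of the first kind. By \eqref{eq:jensen}, $S(t\rho)\asymp t^kS(\rho)$ for $\kappa\le t\le1/\kappa$.

Let $\tilde q(s',z')=q(\rho s',\rho z')/S(\rho)$. Apply \eqref{eq:dom} with the radii $\kappa\rho$, $\rho$ and $\rho/\kappa$. The homogeneous part $\tilde q_k$ of degree $k$ has coefficients at most $C$, and all other coefficients of $\tilde q$ are at most $C\kappa$. As $\max_{|z'|\le1}|\tilde q(0,z')|=1$, it follows that
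\[
\tilde q_k(s',z')=b\prod_{i=1}^k(z'-\beta_is'),\qquad|b|\ge\tfrac12,\quad|\beta_i|\le C .
\]
Now $|\tilde q_k(s/\rho,z_0/\rho)|\le C\kappa$. Hence $k\ge1$, and $|z_0-\beta s|\le C\rho\kappa^{\alpha}$ for some $\beta=\beta_i$. To prove \eqref{eq:hyperbolic} it remains to show that $|\re\beta|\le C\kappa^\alpha$.

Suppose $\re\beta\ne0$. Put $z_1=|\beta|\operatorname{sgn}\re\beta$ and $s_1=z_1/\beta$. Then $|s_1|=1$, $\re s_1\ge\gamma|\re\beta|$, and $\tilde q_k(s_1,z_1)=0$. Thus $|\tilde q(s_1,z_1)|\le C\kappa$. Since $z_1$ is real, each of the $N$ roots $s'$ of $\tilde q(\cdot,z_1)$ has $\re s'\le0$, and so $|s'|\le2|s_1-s'|/\re s_1$. Therefore
\[
\tfrac12|\beta|^k-C\kappa\le|\tilde q(0,z_1)|\le C\kappa|\re\beta|^{-N}.
\]
This gives $|\re\beta|^{k+N}\le C\kappa$. Since $k+N\le2Nd$, the claim follows.

\emph{Step 4: a multiplier in time.} Let $k_l=\lfloor C_3R\,2^l\kappa(2^l)^\alpha\rfloor$, with $C_3$ chosen below, and
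\[
h(s)=\prod_{l\ge0}\Bigl(\frac{\sinh(2^{-l}s)}{2^{-l}s}\Bigr)^{k_l}.
\]
The set $\Sigma$ has at most $Nd+1$ elements, so $\sum_lk_l2^{-l}\le CC_3R$ and $h$ is entire. We have $|\sinh x/x|\le e^{|\re x|}\min(1,1/|x|)$. For $|s|\ge4\rho_1$, use the gain $1/|x|$ in the factor with $4\le2^{-l}|s|<8$. This gives, for all $s$,
\begin{equation}\label{eq:hupper}
|h(s)|\le C_*\exp\bigl(CC_3R|\re s|-\gamma C_3R\rho\kappa^\alpha\bigr).
\end{equation}
On the region $|\im x|\le\max(1,|\re x|)$, the function $\sinh x/x$ has no zeros, equals $1$ at the origin, and tends to infinity. So $|\sinh x/x|\ge e^{-C|x|}$ there. This proves \eqref{eq:hlower} once $C_3\le C$ is fixed.

\emph{Step 5: the pulse.} Set
\[
W(s,x)=\frac{h(s)}{2\pi i}\oint g(z)\,e^{iz\,\dir\cdot x}\bigl(s-P(z\dir)\bigr)^{-1}\frac{dz}{z},
\]
where the contour encloses $0$ and all roots of $q(s,\cdot)$. These roots are locally bounded, so $W$ is entire in $s$. Since $g(0)=1$, we have $(s-P(D))W=h(s)I$.

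To estimate $W$, use the boundary of the union of the unit disks about $0$ and the roots. By \eqref{eq:schwarz}, there is $z'$ with $|z'|\le C\rho$ and $|q(s,z')|\ge S(\rho_1)/2$. On the contour, $|q(s,z')|\le(1+|z-z'|)^{Nd}|q(s,z)|$. Next, for $|s-2|\le1$ and $z\in[-1,1]$, Assumption~\ref{ass:wp} and \eqref{eq:dom} give
\[
\|\adj(s-P(z\dir))\|\le M_0|q(s,z)|\le CS(\rho_1).
\]
So the adjugate is at most $C(1+|s|+|z|)^{Nd}S(\rho_1)$ everywhere. Hence the resolvent is at most $C(\rho+|z|)^{2Nd}$ on the contour.

Where $|z|\ge K_1\rho$, use \eqref{eq:far}. Elsewhere, use \eqref{eq:gnear} and \eqref{eq:hyperbolic}. Choose $C_3\le C$ so that the decay in \eqref{eq:hupper} exceeds the resulting growth by a factor $\exp(-R\rho\kappa^\alpha)$. Since $\kappa\ge1/\rho$, we have $\rho\kappa^\alpha\ge|s|^{1/2}$. Thus $W$ and each of its $x$-derivatives are bounded on $B_{2R}$ by
\[
C_*\exp\bigl(CR|\re s|-R|s|^{1/2}/2\bigr),
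\]
and so is $h$. By the Paley--Wiener theorem, $W$ and $h$ are the two-sided Laplace transforms of functions $V$ and $\psi$ with the stated properties.
\end{proof}

\subsection{The classification}

\begin{theorem}[Null controllability]\label{thm:null}
Let Assumption~\ref{ass:wp} hold, and let $\Om\subset B_R$ be open and contain a ball of radius $r$.

(i) If $\nu<1$, the plant is not null controllable in any time.

(ii) If $\nu=1$, it is null controllable for $T\ge CR/a$ and is not null controllable for $T<\gamma r/a$.

(iii) If $\nu>1$, it is null controllable in every time. For all sufficiently small $T$,
\[
\gamma_P\Bigl(\frac{r^\nu}{T}\Bigr)^{\frac1{\nu-1}}\le\log\Ko(T)\le C_P\Bigl(\frac{R^\nu}{T}\Bigr)^{\frac1{\nu-1}} .
\]
\end{theorem}

\begin{proof}
\emph{Necessity.} Null controllability in time $T$ gives $\Mo(c)\le\Ko(T)e^{cT}$ for $c\ge0$. Take $c=6m(\rho)+1$ in Theorem~\ref{thm:law}(ii). Then
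\[
\Ko(T)\ge\gamma\exp\bigl(\gamma r\rho-6Tm(\rho)-T\bigr),\qquad\rho>0 .
\]
Letting $\rho\to\infty$ proves (i) and the negative part of (ii). The choice $\rho=\gamma_P(r/T)^{1/(\nu-1)}$ proves the lower bound in (iii).

\emph{Sufficiency for $\nu>1$.} For large $\rho$, Theorem~\ref{thm:law}(i) gives a feedback with $\|e^{tG}\|\le\exp(C_4R\rho-a\rho^\nu t/8)$. Apply in turn the feedbacks for $\rho_k=2^k\rho$, $k\ge0$, for the times $24C_4R\rho_k^{1-\nu}/a$. These times sum to $C_PR\rho^{1-\nu}$, and we choose $\rho$ so that the sum is $T$. Step $k$ multiplies the norm by at most $e^{-2C_4R\rho_k}$. During step $k$ we therefore have $\|u(t)\|\le e^{C_4R(2\rho-\rho_k)}\|u_0\|$. So $u(t)\to0$ as $t\to T$, and $\Ko(T)\le e^{C_4R\rho}$.

\emph{Sufficiency for $\nu=1$.} Replace $P$ by $2(P-\omega)/a$. This rescales time and multiplies trajectories by an exponential. Lemma~\ref{lem:pulse} then applies, and it suffices to prove null controllability in time $CR$.

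Fix $\xi$. About each eigenvalue $s_i$ of $P(\xi)$ draw the open disk of radius $(1+|\re s_i|)/(8N)$. Let $U$ be a connected component of the union. Choose an eigenvalue $s_i\in U$ for which $\ell=1+|\re s_i|$ is largest, and put $\tau=\im s_i$. Then $U$ lies within distance $\ell/4$ of $s_i$. For $s\in\overline U$ it follows that $|s-i\tau|\le2\ell$, that $\re s\le1-3\ell/4$, and that $s-i\tau$ lies in the region of \eqref{eq:hlower}. On $\partial U$ the distance to the spectrum is at least $\gamma\ell$. By Lemma~\ref{lem:resolvent},
\begin{equation}\label{eq:contour}
\int_{\partial U}\|(s-P(\xi))^{-1}\|\,|ds|\le C .
\end{equation}

Take $\psi,V,h$ from Lemma~\ref{lem:pulse} for $(\tau,\xi)$. For a time $T_2\ge T_1$, put
\begin{gather*}
\psi_U(t)=e^{i\tau t}\psi(t-T_2),\qquad V_U(t,x)=e^{i\tau t}V(t-T_2,x),\\
\Psi_U(s)=\int e^{-st}\psi_U\,dt=e^{-T_2(s-i\tau)}h(s-i\tau).
\end{gather*}
Summing over the components $U$, define
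\begin{multline*}
A_\xi(t,x)=\sum_U\frac1{2\pi i}\int_{\partial U}\Bigl[V_U(t,x)+\int_t^\infty e^{(t-t')s}\psi_U(t')\,dt'\Bigr]\\
\times(s-P(\xi))^{-1}\frac{ds}{\Psi_U(s)} .
\end{multline*}
Apply $\partial_t-P(\xi+D)$. By \eqref{eq:pulse}, the first term in brackets produces $\psi_U(t)$. By the holomorphic functional calculus, the second produces $-\psi_U(t)$. So $e^{i\xi\cdot x}A_\xi$ solves \eqref{eq:plant} in $B_{2R}$. Moreover, $A_\xi=e^{tP(\xi)}$ for $0\le t\le T_2-T_1$, and $A_\xi=0$ for $t\ge T_2+T_1$.

Between these times, the bracket and its $x$-derivatives are at most $C_*e^{4T_1\ell}$. By \eqref{eq:hlower},
\[
|\Psi_U(s)|^{-1}\le\exp\bigl(T_2-3T_2\ell/4+CR\ell\bigr).
\]
Take $T_2=CR$ with $C$ large, and use \eqref{eq:contour}. Then $A_\xi(t,\cdot)$ is bounded in $C^{n+1}(B_{2R})$, uniformly in $\xi$ and $t\ge0$.

Finally, extend $u_0$ by zero and expand it in a Fourier series $\sum_\xi e^{i\xi\cdot x}u_\xi$ on the cube $(-2R,2R)^n$. Set
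\[
u(t,x)=\sum_\xi e^{i\xi\cdot x}A_\xi(t,x)u_\xi,\qquad x\in\Om .
\]
Let $\chi\in C_c^\infty(B_{2R})$ equal $1$ on $B_R$, and expand $\chi A_\xi=\sum_\eta e^{i\eta\cdot x}A_{\xi\eta}(t)$ on the same cube. Then $\|A_{\xi\eta}(t)\|\le C_*(1+|\eta|)^{-n-1}$. Use Parseval's identity in $\xi$ for each $\eta$, and then sum over $\eta$. The series for $u$ converges in $H$, uniformly in $t$. It is a trajectory from $u_0$ that vanishes for $t\ge T_2+T_1$.
\end{proof}

\section{Output Feedback through the Target Ball}\label{sec:output}

The stable modes also give an observer. We combine it with the closed loop on the ball, for a plant with a prescribed type of actuation.

\subsection{Architecture}

Let the plant with zero input have a generator $G_0$ as in Definition~\ref{def:plant}, with $\|e^{tG_0}\|\le M_1e^{\omega_1t}$ and $\omega_1\ge0$. Homogeneous Dirichlet or Neumann conditions for a diffusion are examples. Suppose that $v,f\in C([0,\infty);H)$ and $v_t=P(D)v+f$ in $\Om$. The plant \emph{receives the boundary input of $v$} if $u-v$ is a mild solution of $y'=G_0y-f$. This is the usual definition by lifting, and it makes $u$ a trajectory.

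The measurement is the distribution
\[
y_\partial=(\partial_t-P(D))(1_\Om u)\quad\text{on }(0,\infty)\times\R^n .
\]
It is supported on $(0,\infty)\times\partial\Om$. In smooth situations, Green's formula identifies it with the Cauchy data of $u$. For a diffusion these are the trace and the flux, as in~\cite{source}.

Fix a $\theta$-admissible pair $(c,\rho)$. Let $G_B$ be the feedback of Proposition~\ref{prop:feedback} on $B_R$. Let $\mathcal H$ be the space of $\phi\in L^2(\mu;\C^N)$ with $\Pi\phi=\phi$. Put $\To^\dagger=(\To^*\To)^{-1}\To^*$ and $\lambda=\omega_1+|c|+1$. The controller has states $\phi\in\mathcal H$ and $v\in L^2(B_R;\C^N)$, with
\begin{align}
\phi_t&=P(\zeta)\phi+\Pi\,\hat y_\partial(t,\zeta),\qquad\zeta\in\Zo,\label{eq:filter}\\
v_t&=G_Bv+\lambda1_\Om(\To^\dagger\phi-v),\label{eq:copy}
\end{align}
and the plant receives the boundary input of $v|_\Om$. Equation~\eqref{eq:filter} is meant in distributions in $t$ on each ball of $\Zo$, and \eqref{eq:copy} in the mild sense.

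\subsection{Stability}

\begin{theorem}[Output feedback]\label{thm:output}
For all initial states $u_0,v_0,\phi_0$, this loop has a unique solution that is continuous in time, and
\[
\|u(t)\|\le C_\theta M_1\lambda^2K^4(1+t)e^{-ct}\bigl(\|u_0\|+\|v_0\|+\|\phi_0\|\bigr).
\]
The controller states also decay like $(1+t)e^{-ct}$.
\end{theorem}

\begin{proof}
By the definition of $y_\partial$, the function $\To u$ solves \eqref{eq:filter}. Hence $\tilde\phi=\phi-\To u$ equals $e^{tP(\zeta)}\tilde\phi(0)$. By \eqref{eq:split2}, $\|\tilde\phi(t)\|\le C_\theta e^{-ct}\|\tilde\phi(0)\|$. Put $y=u-v|_\Om$. Since $\To^\dagger\To=I$, the remaining equations become
\begin{align*}
y'&=(G_0-\lambda)y-\lambda(\To^\dagger\tilde\phi)|_\Om,\\
v'&=G_Bv+\lambda1_\Om(y+\To^\dagger\tilde\phi).
\end{align*}
This cascade has a unique solution. Conversely, its solution gives a solution of the loop, with $u=y+v|_\Om$ and $\phi=\tilde\phi+\To u$. The two semigroups are bounded by $M_1e^{-(c+1)t}$ and $K^2e^{-ct}$, and $\|\To\|,\|\To^\dagger\|\le K$ by \eqref{eq:frame}. Duhamel's formula gives the estimates.
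\end{proof}

The proof of Theorem~\ref{thm:threshold} provides an admissible pair for every $c<-\sigma_*$. Output feedback therefore attains every rate below $-\sigma_*$.

\section{Examples}\label{sec:examples}

\subsection{Classical equations}

For a scalar equation of exact order $d\ge1$, the coefficients of degree $d$ of $s-P(\xi+\cdot)$ do not depend on $(s,\xi)$. So $m(\rho)\ge\gamma_P\rho^d$, and the choice $\xi=0$ gives $\nu=d$. Every well-posed scalar equation of order $d\ge2$, however degenerate, is thus null controllable in any time, with $\log\Ko(T)$ of order $T^{-1/(d-1)}$.

For a parabolic system of order $d$, the eigenvalues satisfy $\re s\le C_P-\gamma_P|\xi|^d$, and again $\nu=d$. The plant of~\cite{source} has $\nu=2$. For a symmetric hyperbolic system, the spectrum is at bounded Hausdorff distance from that of the principal part. By homogeneity, $\nu\in\{0,1\}$.

\subsection{Systems of mixed type}

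Let $P(\xi)=-|\xi|^2\operatorname{diag}(E,0)+A$, with $E$ positive diagonal, $A$ constant and the second block nonempty. As $|\xi|\to\infty$, the eigenvalues tend to those of the block $A_{22}$ or have real parts tending to $-\infty$. Suppose that $\delta(s_j,\xi_j,1)\to0$ with $\re s_j$ fixed. The eigenvalues have bounded imaginary parts, so we may assume $s_j\to s$. If $\xi_j$ is unbounded, then $s\in\spec A_{22}$. Otherwise $p(s,\cdot)$ vanishes on a ball, hence everywhere, and the conclusion is the same. Thus $\nu=0$ and $\sigma_*=\max\re\spec A_{22}$.

A viscous gas, linearized about a uniform velocity $U$, obeys
\[
\varrho_t+U\cdot\nabla\varrho+\operatorname{div}v=0,\qquad v_t+U\cdot\nabla v+\nabla\varrho=\nabla^2v .
\]
For large $|\xi|$, one eigenvalue is $-iU\cdot\xi-1+o(1)$, and the others have real part at most $-|\xi|^2/2$. If $U=0$, then $\nu=0$ and $\sigma_*=-1$. If $U\ne0$, then $\nu=1$ and $a=|U|$, so the minimal time lies between $\gamma r/|U|$ and $CR/|U|$. This agrees with the role of the mean flow in~\cite{egg,bkl}.

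\subsection{A fractional control order}

In the plane, let $b=(1+\xi_1^2)(1+i\xi_2)$ and $b'=(1+\xi_1^2)(1-i\xi_2)$, and set
\begin{equation}\label{eq:example}
P(\xi)=-(1+\xi_1^6+\xi_2^8)\begin{pmatrix}1&-b\\-b'&1+bb'\end{pmatrix}.
\end{equation}
The matrix in parentheses is Hermitian, with determinant $1$ and trace $2+|b|^2$. So Assumption~\ref{ass:wp} holds with $\omega=0$. With $X=1+|\xi_1|$ and $Y=1+|\xi_2|$, the smaller eigenvalue $f$ of $-P$ satisfies
\[
f\asymp\frac{X^2}{Y^2}+\frac{Y^6}{X^4}\ge\Bigl(\frac{X^2}{Y^2}\Bigr)^{2/3}\Bigl(\frac{Y^6}{X^4}\Bigr)^{1/3}=Y^{2/3}.
\]
Here $m(\rho)$ is the infimum, over balls of radius $\rho$, of the maximum of $f$. Every such ball has a point with $Y\ge\rho$. For $\rho\ge1$, we have $f\asymp\rho^{2/3}$ on the ball centered at $(2\rho^{4/3},2\rho)$. Hence $\nu=2/3$. On every bounded domain this system is stabilizable at every rate, with $\log\Mo(c)$ of order $c^{3/2}$, and it is not null controllable in any time.

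\section{Conclusions}\label{sec:conclusions}

For $L^2$-well-posed constant-coefficient systems with full boundary actuation, the dispersion relation decides whether every decay rate can be assigned and whether the state can be brought to zero. It also fixes the exponents of the overshoot and of the small-time cost. The domain enters these estimates only through an inner and an outer radius. In particular, designing on an enclosing ball loses neither the supremum of the rates nor these exponents.

We have not treated the endpoint rate $c=-\sigma_*$, the exact minimal time for $\nu=1$, or the effect of noise and delay on the output-feedback loop. Uncontrolled boundary portions and variable coefficients also remain open at this level of generality. In those problems the geometry matters, so a criterion will need more than the dispersion relation.

\end{document}
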